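\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On the Value of Coordination in the Multi-Hop Transfer of Information and Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When relays are powered by the signals they receive, the best input distribution on a hop depends on the hops that follow it. This paper determines how much rate is lost if no node knows anything about those later hops. The setting is rateless transmission over a line of $L$ discrete memoryless hops, with unlimited batteries and a zero-cost idle symbol. For every $L$, the optimal fraction of capacity that can be guaranteed on all such lines is found exactly, in terms of a water-filling recursion. It equals $3/4$ for two hops and $1387/2116$ for three. It decreases to $1/e$, with an excess asymptotic to $e^{-1}(32\pi^2/81)^{1/3}L^{-2/3}$. The converse applies to arbitrary codes. For two hops, the optimal fraction is also found for each individual first hop.
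\end{abstract}

\section{Introduction}

A relay that lives on the energy of its received signal needs two things from the preceding node: the message, and the means to forward it. The two compete, because the input distribution that carries the most information is generally not the one that delivers the most energy \cite{varshney}.

Fouladgar and Simeone \cite{fs} found the capacity of a two-hop channel with such a relay. They showed by example that the source should favor energy when the second hop is poor and information when it is good. They concluded that harvesting increases the need for coordination. This suggests a quantitative question: \emph{how much is that coordination worth?} Without harvesting, knowledge of the later hops is worth nothing once rateless codes are allowed (see \cite{pakzad} for erasure hops, and Sec.~\ref{sec:model}). With harvesting, each node must divide its effort without knowing what the others need. One might then fear that a constant factor is lost at every hop.

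Later work on relays powered by the received signal has treated finite batteries \cite{bafghi} and the optimization of long lines with known channels \cite{fan}. Scheduling on lines powered by external sources is studied in \cite{rezaee}. For a single unknown channel, Shulman and Feder \cite{shulman} studied the fraction of capacity retained by a fixed input distribution. Langberg and Sabag \cite{langberg} studied the best fraction attainable by rateless codes whose input distribution changes over time. We take the performance criterion and the idea of time-varying inputs from \cite{langberg}. To our knowledge, the question has not been posed for harvesting relays. Here the nodes know different parts of the network, and the code of each node sets the energy budget of the next. The results are the following.
\begin{itemize}
\item \textbf{Lines of any length:} In Sec.~\ref{sec:main}, the optimal guaranteed fraction $\rho_L$ of capacity is determined for discrete memoryless lines of $L$ hops with unlimited batteries and an idle symbol. The losses do not compound: $\rho_2=3/4$, but $\rho_L>1/e$ for all $L$. The limit is $1/e$, and the leading term of $\rho_L-1/e$ is obtained.
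\item \textbf{Two hops with a given first hop:} In Sec.~\ref{sec:two}, a two-phase source strategy is shown to be optimal against an unknown second hop. For the first hop in the example of \cite{fs}, it retains about $90\%$ of capacity.
\end{itemize}

\section{Multi-Hop Channel with Harvesting Relays}\label{sec:model}

Consider a line of nodes $1,\dots,L+1$, where node $1$ is the source and node $L+1$ is the destination. Hop $j$ leads from node $j$ to node $j+1$. Its description $H_j$ comprises a discrete memoryless channel $(\mathcal X_j,p(y_j|x_j),\mathcal Y_j)$, a cost $c_j:\mathcal X_j\to\mathbb R_+$, a received energy $b_j:\mathcal Y_j\to\mathbb R_+$, and the power $P_j\ge0$ of node $j$'s own supply. The channels are independent and there is no feedback. Each $\mathcal X_j$ contains an \emph{idle symbol} $0$ with $c_j(0)=0$. Information is measured in bits.

A code for $k$ bits consists of
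\begin{itemize}
\item a source encoder that maps a message $M$, uniform on $[1:2^k]$, to a sequence $x_{11},x_{12},\dots$;
\item relay encoders $x_{ji}(y_{j-1}^{i-1})$, for $j\in[2:L]$ and $i\ge1$;
\item a decoder that estimates $M$ from an initial segment of the outputs of hop $L$.
\end{itemize}
Batteries are unlimited and initially empty. With $b_0=0$, every realization must therefore satisfy
\begin{equation}
\sum_{i=1}^{n}c_j(x_{ji})\le nP_j+\sum_{i=1}^{n-1}b_{j-1}(y_{j-1,i})\qquad\text{for all }j\text{ and }n. \label{eq:energy}
\end{equation}
In \cite{fs} the energy constraint is imposed at the end of the block. We impose it at all times, since the nodes will not know when the block ends. A rate $R$ is \emph{achievable} if decoding from the first $\lfloor k/R\rfloor$ outputs has vanishing error probability as $k\to\infty$. The \emph{capacity} is the supremum of the achievable rates, when the code may depend on the whole line.

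An \emph{uncoordinated scheme} for $L$ hops assigns a code to each $k$ and each line, in such a way that the encoder of node $j$ depends only on $k$ and $H_1,\dots,H_j$. The decoder may depend on all hops. The scheme \emph{guarantees the fraction} $\rho$ on a line if it achieves $\rho$ times the capacity of that line. We define $\rho_L$ as the supremum of the fractions that a single scheme can guarantee on all lines of $L$ hops with positive capacity.

\subsection{Capacity and Schedules}

Set $C_0=\infty$ and $g_0=0$. For $0\le r\le C_{j-1}$, define
\begin{equation}
g_j(r)=\max\big\{\E[b_j(Y_j)]:\ I(X_j;Y_j)\ge r,\ \ \E[c_j(X_j)]\le P_j+g_{j-1}(r)\big\}, \label{eq:g}
\end{equation}
where the maximum is over $p(x_j)$. Let $C_j$ be the largest $r\le C_{j-1}$ for which the constraints can be met. Thus $g_j(r)$ is the largest power that can reach node $j+1$ together with information at rate $r$. By induction, the feasible pairs $(r,p(x_j))$ form a nonempty compact convex set, and $g_j$ is nonnegative, nonincreasing, concave and continuous on $[0,C_j]$.

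We measure time in units of $k$ channel uses. A \emph{schedule} for node $j$ consists of a start time $z_j\ge0$ and a nonincreasing rate $r_j:[z_j,\infty)\to[0,C_j]$ that integrates to $1$ and vanishes after a finite time $\tau_j$. The node idles before $z_j$. At time $t\ge z_j$ it uses an input distribution that attains $g_j(r_j(t))$. In particular, it keeps sending energy after $\tau_j$. The fraction of the message it has sent by time $t$ is $A_j(t)=\int_{z_j}^t r_j(s)\,ds$. Throughout, an integral is zero if its upper limit is below its lower limit.

\begin{lem}\label{lem:code}
Suppose that, for all $j<L$ and $t\ge0$,
\begin{subequations}\label{eq:causal}
\begin{align}
A_{j+1}(t)&\le A_j(t),\label{eq:info}\\
\int_{z_{j+1}}^t g_j(r_{j+1}(s))\,ds&\le\int_{z_j}^t g_j(r_j(s))\,ds.\label{eq:pow}
\end{align}
\end{subequations}
Then for every $\epsilon>0$ there are codes whose error probability after $(1+\epsilon)(\tau_L+2\epsilon/C_1)k$ channel uses vanishes as $k\to\infty$. The encoder of node $j$ depends only on $k$, $\epsilon$, and the first $j$ hops and schedules.
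\end{lem}

The two conditions say that a relay uses neither bits nor energy before they arrive. The proof is by decode-and-forward and is given in Appendix A. A first consequence is the extension of \cite[Theorem 2]{fs} to $L$ hops.

\begin{prop}
The capacity of the line is $C_L$.
\end{prop}
\begin{IEEEproof}
For achievability with $C_L>0$, let every node use rate $C_L$ on $[0,1/C_L)$. For the converse, consider codes that achieve rate $R$. Pass to a subsequence along which the time-averaged input distribution of every hop converges. Fano's inequality, data processing and concavity give $I(X_j;Y_j)\ge R$ for the limit distributions. Constraint \eqref{eq:energy} gives $\E[c_j(X_j)]\le P_j+\E[b_{j-1}(Y_{j-1})]$. By induction on $j$, we get $R\le C_j$ and $\E[b_j(Y_j)]\le g_j(R)$.
\end{IEEEproof}

Since $C_1\ge C_L$, Lemma~\ref{lem:code} has the following use. Suppose that the schedule of each node $j$ depends only on $H_1,\dots,H_j$, that \eqref{eq:causal} holds, and that $\tau_L\le\alpha/C_L$. Then every fraction below $1/\alpha$ can be guaranteed.

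For instance, if all $b_j$ vanish, node $j$ may use rate $C_j$ on $[0,1/C_j)$. Hence \emph{without harvesting, every fraction below one can be guaranteed}.

\section{Uncoordinated Transmission over $L$ Hops}\label{sec:main}

A simple rule already shows that the losses need not compound. Let node $j$ start at $z_j=1/C_j$ and use
\begin{equation}
r_j(t)=1/t\qquad\text{for } 1/C_j\le t<e/C_j. \label{eq:simple}
\end{equation}
On this interval $A_j(t)=\ln(C_jt)$, so \eqref{eq:info} holds. Moreover $z_j\le z_{j+1}$, and $r_j(t)\le r_{j+1}(t)$ for $t\ge z_{j+1}$, so \eqref{eq:pow} holds. Every fraction below $1/e$ can thus be guaranteed, even by nodes that do not know $L$. A similar scale-invariant rule gives the constant $e$ in randomized online bidding \cite{chrobak}. We now find the optimal rule.

\subsection{Optimal Fraction of Capacity}

\begin{thm}\label{thm:main}
For every $L\ge2$, we have $\rho_L=1/\alpha_L$, where
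\begin{equation}
\alpha_L=\min_{\substack{0\le u_1\le\dots\le u_L\\ u_2>0}}\ \max_{1\le j\le L}\ \max_{\substack{w_j,\dots,w_L\ge0\\ w_j+\dots+w_L=1}}\ (u_j+w_j)\prod_{i>j}\Big(1+\frac{w_i}{u_i}\Big). \label{eq:alpha}
\end{equation}
In particular,
\begin{equation}
\rho_2=\frac34,\qquad \rho_3=\frac{1387}{2116},\qquad \rho_L\ge\Big(1+\frac1L\Big)^{-L}>\frac1e. \label{eq:values}
\end{equation}
The converse holds even if only the source has a power supply and no output symbol carries more energy than its input symbol cost.
\end{thm}

The innermost maximum in \eqref{eq:alpha} is water-filling of unit power over the levels $u_j,\dots,u_L$. The levels have an operational meaning: in the optimal scheme, node $j$ is silent until time $u_j/C_j$.

\begin{IEEEproof}
\emph{1) A recursion for the levels.} For $u\in\mathbb R_+^L$ and $x\ge0$, let $\Phi_L(x)=x$ and
\begin{equation}
\Phi_j(x)=\inf_{q_{j+1},\dots,q_L\ge1}\Big\{\frac{x}{q_{j+1}\cdots q_L}+\sum_{i>j}(q_i-1)u_i\Big\}
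=\inf_{q\ge1}\big\{\Phi_{j+1}(x/q)+(q-1)u_{j+1}\big\}. \label{eq:Phi}
\end{equation}
The variable $q_i$ will play the role of the unknown ratio $C_{i-1}/C_i$. Call $\alpha$ \emph{admissible} if some $u\in\mathbb R_+^L$ satisfies
\begin{equation}
1+u_j\le\Phi_j(\alpha)\qquad\text{for all }j. \label{eq:adm}
\end{equation}
Such a $u$ lies in $[0,\alpha]^L$, so by compactness the admissible values form a closed set.

The function $\Phi_j$ depends only on $u_{j+1},\dots,u_L$ and is nondecreasing in each of them. If $\alpha$ is admissible, we may therefore raise $u_L,u_{L-1},\dots,u_1$ in turn until
\begin{equation}
u_j=\Phi_j(\alpha)-1\qquad\text{for all }j. \label{eq:rec}
\end{equation}
Taking $q=1$ in \eqref{eq:Phi} then gives $0\le u_1\le\dots\le u_L=\alpha-1$. Also $u_2>0$, since otherwise $\Phi_1(\alpha)=0$.

For any nondecreasing $u$ with $u_2>0$, substitute $w_i=(q_i-1)u_i$ for $i>j$ and $w_j=1-\sum_{i>j}w_i$. Then \eqref{eq:adm} says that the product in \eqref{eq:alpha} is at most $\alpha$, where $w_j$ may now be negative. Negative values do not affect the maximum. Indeed, if the product is positive and $w_j<0<w_i$, then $u_j+w_j<u_i+w_i$, and moving weight from $i$ to $j$ increases the product. Hence $\alpha_L$ is the least admissible value.

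\emph{2) The schedules.} Take $\alpha=\alpha_L$ and $u$ as in \eqref{eq:rec}. The first objective in \eqref{eq:Phi} is strictly convex in the variables $\ln q_i$. For $x>0$, its minimizer is $q_i=\max\{1,\lambda/u_i\}$, where $\lambda=\lambda_j(x)$ solves
\begin{equation}
\lambda\prod_{i>j}\max\{1,\lambda/u_i\}=x. \label{eq:lambda}
\end{equation}
By the envelope theorem, $\Phi_j'(x)=1/\prod_{i>j}q_i=\lambda_j(x)/x$. Three properties follow. First, $\Phi_j'$ is nonincreasing, with values in $(0,1]$. Second, $\Phi_j(x)=x$ for $x\le u_j$. Third, $\Phi_j'\le\Phi_{j+1}'$, since an extra factor in \eqref{eq:lambda} can only lower $\lambda$.

Give node $j$ the schedule
\begin{equation}
z_j=\frac{u_j}{C_j},\qquad \tau_j=\frac{\alpha}{C_j},\qquad r_j(t)=C_j\Phi_j'(C_jt)\quad\text{for }z_j\le t<\tau_j. \label{eq:sched}
\end{equation}
The rate integrates to $\Phi_j(\alpha)-u_j=1$. The schedule depends on the hops only through $C_j$, which is determined by $H_1,\dots,H_j$. Moreover,
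\[
A_j(t)=\Big(1-\int_{C_jt}^{\alpha}\Phi_j'(x)\,dx\Big)^{+}.
\]
Since $C_j\ge C_{j+1}$ and $\Phi_j'\le\Phi_{j+1}'$, condition \eqref{eq:info} holds.

\emph{3) The energy condition.} Let $\bar r$ be $r_j$, extended by the value $C_j$ on $[0,z_j)$. Let $\hat r$ be $r_{j+1}$, extended by the same value $C_j$ on $[0,z_{j+1})$. We claim that
\begin{equation}
\int_0^t\bar r\le\int_0^t\hat r\qquad\text{for all }t\ge0. \label{eq:major}
\end{equation}
For $t\le z_{j+1}$ this holds because $\bar r\le C_j$. For $t>z_{j+1}$, put $q=C_j/C_{j+1}$ and $x=\min\{C_jt,\alpha\}$. Then \eqref{eq:Phi} gives
\[
\int_0^t\hat r=(q-1)u_{j+1}+\Phi_{j+1}(\min\{C_{j+1}t,\alpha\})
\ge(q-1)u_{j+1}+\Phi_{j+1}(x/q)\ge\Phi_j(x)=\int_0^t\bar r .
\]

We now apply the classical weak majorization argument \cite{marshall}. If $g$ is concave, nonincreasing and Lipschitz, with one-sided derivative $g'$, then
\[
g(\bar r(s))-g(\hat r(s))\ge-g'(\bar r(s))\,\big(\hat r(s)-\bar r(s)\big).
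\]
The weight $-g'(\bar r(s))$ is nonnegative and nonincreasing in $s$. Integration by parts and \eqref{eq:major} give $\int_0^tg(\bar r)\ge\int_0^tg(\hat r)$. By uniform approximation this also holds for $g=g_j$. Now subtract $\min\{t,z_j\}g_j(C_j)$ from the left side and $\min\{t,z_{j+1}\}g_j(C_j)$ from the right side. Since $z_j\le z_{j+1}$, we obtain \eqref{eq:pow}. Lemma~\ref{lem:code} then gives $\rho_L\ge1/\alpha_L$.

\emph{4) Converse.} Appendix B shows that $\alpha$ is admissible whenever some uncoordinated scheme guarantees the fraction $1/\alpha$ on the stated class of lines. Hence $\rho_L\le1/\alpha_L$.

\emph{5) The values in \eqref{eq:values}.} Choosing all $u_i=1$ in \eqref{eq:alpha} gives $\alpha_L\le(1+1/L)^L$. For the exact values, note that the level $u_1$ in \eqref{eq:rec} is strictly increasing over admissible $\alpha$. So a solution of \eqref{eq:rec} in $\mathbb R_+^L$ with $u_1=0$ identifies $\alpha_L$. Put $s=\sqrt{\alpha(\alpha-1)}$. Then $u_{L-1}=2s-\alpha$, which vanishes at $\alpha=4/3$.

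For $L=3$, put $\lambda=(\alpha u_2u_3)^{1/3}$. If $\lambda\ge u_3$, then $u_1=3\lambda-2s$. At $\alpha=2116/1387$ we have $s=27\alpha/46$, $u_2=8\alpha/46$ and $\lambda=18\alpha/46>u_3$. Hence $u_1=0$.
\end{IEEEproof}

\subsection{Long Lines}

\begin{thm}\label{thm:long}
The sequence $\rho_L$ is nonincreasing, and as $L\to\infty$,
\begin{equation}
\rho_L=\frac1e\left(1+\Big(\frac{32\pi^2}{81}\Big)^{1/3}L^{-2/3}+o(L^{-2/3})\right).
\end{equation}
\end{thm}
\begin{IEEEproof}
Deleting $u_1$ from a minimizer of \eqref{eq:alpha} for $L+1$ hops shows that $\alpha_L\le\alpha_{L+1}$. The expansion is proved in Appendix C.
\end{IEEEproof}

Thus \emph{on a line of unknown length, coordination is worth exactly a factor $e$ in the worst case}, and the rule \eqref{eq:simple} is optimal.

\section{Two Hops with a Given First Hop}\label{sec:two}

We now return to the two-hop channel of \cite{fs} and fix its first hop. Write $C=C_1$ and $g=g_1$. Let $\rho(H_1)$ be the supremum of the fractions that one uncoordinated scheme can guarantee for all second hops with $C_2>0$.

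\subsection{Optimal Fraction of Capacity}

\begin{thm}\label{thm:two}
If $C>0$ and $g(0)>0$, then $\rho(H_1)$ is the supremum of the $\rho\in(0,1]$ such that
\begin{equation}
R\Big(1-\frac{g(\rho C)}{g(R)}\Big)\le(1-\rho)C\qquad\text{for all }0<R<\rho C. \label{eq:two}
\end{equation}
It is approached by a source that sends the message at a constant rate and then sends only energy.
\end{thm}

\begin{IEEEproof}
By concavity, $g(R)>0$ for $R<C$. Put $\tau=1/(\rho C)$ and $z(R)=1/(\rho R)-1/R$. The inequality in \eqref{eq:two} is equivalent to
\begin{equation}
(\tau-z(R))\,g(R)\le\tau g(\rho C). \label{eq:two2}
\end{equation}

For achievability, let the source use rate $\rho C$ on $[0,\tau)$. If $C_2\ge\rho C$, the relay uses the same schedule, and $\tau\le1/(\rho C_2)$. Otherwise it uses rate $R=C_2$ on $[z(R),1/(\rho R))$. Then $A_2(t)\le\min\{1,\rho Rt\}\le A_1(t)$. The right side of \eqref{eq:pow} minus the left side vanishes at $t=0$, is concave on $[0,\tau]$, and is nondecreasing afterwards. It is nonnegative at $\tau$ by \eqref{eq:two2}. Hence Lemma~\ref{lem:code} applies.

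For the converse, suppose that $\rho$ is guaranteed. One possible second hop is noiseless, costless and of capacity at least $C$. So the first $n_1=\lfloor\tau k\rfloor$ uses of the first hop must carry $k-o(k)$ bits. By \eqref{eq:g} and continuity, they deliver expected energy at most $n_1(g(\rho C)+o(1))$. This holds whatever the second hop is.

Now take $P_2=0$ and a symmetric second channel of capacity $R<\rho C$, all of whose inputs cost $g(R)$. Adjoin an idle symbol with uniformly distributed output. Comparison with the uniform output distribution gives $I(X_2;Y_2)\le R\Pr[X_2\ne0]$, and $C_2=R$. Up to time $n_2=\lfloor k/(\rho R)\rfloor$, the expected number of non-idle relay symbols is at most
\[
n_1\,\frac{g(\rho C)+o(1)}{g(R)}+n_2-n_1 .
\]
By Fano's inequality it is at least $k/R-o(k)$. Dividing by $k$ and letting $k\to\infty$ gives \eqref{eq:two2}.
\end{IEEEproof}

\subsection{Examples}

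Suppose first that the trade-off is linear, $g(r)=g(0)(1-r/C)$. With $x=R/C$, condition \eqref{eq:two} becomes $\rho\le1-x+x^2$ for $0<x<\rho$, so $\rho(H_1)=3/4$. A linear trade-off is therefore a worst case. The critical second hop is one that halves the capacity.

Next consider the first hop of \cite[Sec.~III-B]{fs}, namely $Y_1=X_1\in\{-2,-1,1,2\}$ with $b_1(y)=y^2$. The source constraint $\E[X_1^2]\le4$ used there is inactive, so we may set $c_1=0$. Let $p=\Pr[X_1=2]=\Pr[X_1=-2]$, and let $h$ be the binary entropy function. Then $C=2$, $g(r)=4$ for $r\le1$, and
\[
g\big(1+h(2p)\big)=1+6p,\qquad 1/4\le p\le1/2 .
\]
Evaluating \eqref{eq:two} numerically gives $\rho(H_1)\approx0.90$. The source uses $p\approx0.378$ for about $0.555k$ channel uses, and $p=1/2$ afterwards. With coordination, the optimal $p$ ranges over all of $[1/4,1/2]$ as the second hop varies. Nevertheless, \emph{one fixed strategy retains about $90\%$ of capacity for every second hop}.

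\section{Conclusions}

Knowledge of the later hops has a positive but bounded value on a line of harvesting relays with unlimited batteries. In the worst case it multiplies the rate by $4/3$ for two hops, and by less than $e$ for any number of hops. The optimal uncoordinated node lowers its information rate over time in favor of energy, following a profile fixed by its position and by the capacity of the line up to its own hop. Our converse uses large alphabets and our scheme stores energy. The corresponding constants for bounded alphabets or finite batteries remain open.

\appendices

\section*{Appendix A: Proof of Lemma~\ref{lem:code}}

Put $N=(1+\epsilon)k$ and $d_j=2^{-j}\epsilon/C_1$ for $j\ge0$. At channel use $i$, the \emph{clock} of node $j$ reads $t=i/N-(d_0+\dots+d_{j-1})$. Thus the clock of node $j+1$ lags that of node $j$ by $d_j$. Node $j$ idles if $t<z_j$ or $i>k^{5/4}$. Every other channel use is assigned an input distribution attaining $g_j(r_j(t))$. On any fixed line, the horizon $k^{5/4}$ exceeds the decoding time for large $k$.

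\emph{Codebooks.} For $m\ge0$, window $m$ of node $j$ is the clock interval $[md_j,(m+1)d_j)$. It carries the message bits with indices from $\lfloor kA_j(md_j)\rfloor+1$ to $\lfloor kA_j((m+1)d_j)\rfloor$. Its codebook is drawn with independent symbols from the assigned distributions. A window without bits has a single codeword.

Consider hop $j$ in isolation, giving node $j$ the true message and ignoring \eqref{eq:energy}. The number of windows on which $A_j$ increases is finite and independent of $k$. If the increase is $\Delta>0$, the window carries at most $k\Delta+1$ bits. Its information density has mean at least $N\Delta-O(1)$, by a Riemann sum for a function of bounded variation. The variance is $O(k)$, because the alphabets are finite. Threshold decoding and Chebyshev's inequality therefore give vanishing error probability.

By Hoeffding's inequality and a union bound, with probability tending to one, the cumulative cost and the cumulative received energy also stay within $k^{3/4}$ of their ensemble means at all times up to $k^{5/4}$. Fix codebooks for which the probability that either decoding or this concentration fails is at most its ensemble average. This choice involves no later hop.

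\emph{Operation.} Each relay decodes every incoming window when it ends, and encodes its estimates. A node replaces any symbol it cannot afford by the idle symbol, so \eqref{eq:energy} always holds. Couple the actual line and the isolated hops through the same message and noise, and suppose that no isolated hop fails. We show by induction on $j$ that, for large $k$, the actual transmissions equal the isolated ones.

Each window of node $j+1$ lies, as a clock interval, inside a window of node $j$. Because of the lag $d_j$, the latter has ended when the former begins. By \eqref{eq:info}, node $j+1$ then has all the bits it needs.

For the energy, define the demand and the supply at $t\ge0$ by
\[
f(t)=\big(P_{j+1}+g_j(r_{j+1}(t))\big)\mathbf 1\{t\ge z_{j+1}\},\qquad
v(t)=P_{j+1}+g_j(r_j(t))\mathbf 1\{t\ge z_j\}.
\]
The source is the case $j=0$, with $g_0=0$. Both functions are bounded and nondecreasing, and $\int_0^tf\le\int_0^tv$ by \eqref{eq:pow}. Up to clock time $t\ge0$ within the horizon, node $j+1$ needs energy at most $N\int_0^tf+O(k^{3/4})$. It has collected at least $N\int_0^{t+d_j}v-O(k^{3/4})$.

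Let $t_0=\inf\{t:f(t)>0\}$. Before $t_0$, all symbols have zero cost. If $t_0$ is finite, then $v>0$ on $(t_0,\infty)$. So for $t\ge t_0$ the surplus is at least $N\int_{t_0}^{t_0+d_j}v-O(k^{3/4})$, which is positive for large $k$. No symbol is replaced, and the induction is complete.

Finally, the last window of node $L$ that carries bits ends within $N(\tau_L+d_0+\dots+d_L)<N(\tau_L+2\epsilon/C_1)$ channel uses.\hfill$\IEEEQEDclosed$

\section*{Appendix B: Converse Proof for Theorem~\ref{thm:main}}

\emph{A family of lines.} Fix $Q>1$. Let $\gamma_0=\infty$ and $\gamma_1=Q^{L+1}$. For $i\ge2$, let $\gamma_i=\gamma_{i-1}/q_i$, where $q_i\in[1,Q]$ is arbitrary. Take $P_1=1$ and $P_i=0$ for $i\ge2$. Hop $i$ has three types of input, and its output reveals the type:
\begin{itemize}
\item the idle symbol, which costs nothing and delivers no energy;
\item an energy symbol, which costs $1$ and delivers $1$;
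\item data symbols, which cost $1-\gamma_i/\gamma_{i-1}$, deliver no energy, and pass through an erasure channel of capacity $\gamma_i$.
\end{itemize}
For $r\le\gamma_j$, let each node $i\le j$ send a uniform data symbol with probability $r/\gamma_i$, and the energy symbol otherwise. It then spends $1-r/\gamma_{i-1}$ and delivers $1-r/\gamma_i$ on average. By \eqref{eq:g}, $C_j\ge\gamma_j$.

Suppose that an uncoordinated scheme guarantees the fraction $1/\alpha$. Let $Z_i(n)$, $F_i(n)$ and $D_i(n)$ be the expected numbers of idle, energy and data symbols among the first $n$ inputs of hop $i$. They sum to $n$, and they do not depend on the hops after hop $i$.

\emph{Every hop has a deadline.} The first $j$ hops might be followed by costless noiseless hops of capacity at least $\gamma_j$ that deliver no energy. That line has capacity at least $\gamma_j$, so its message is decoded by time $n_j=\lfloor\alpha k/\gamma_j\rfloor$. The type of a symbol carries fewer than $2$ bits. Fano's inequality and data processing give
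\begin{equation}
k-o(k)\le\gamma_jD_j(n_j)+2n_j. \label{eq:deadline}
\end{equation}
Since the scheme is uncoordinated, \eqref{eq:deadline} holds for every continuation of the first $j$ hops.

\emph{Energy balance.} For $i\ge2$, constraint \eqref{eq:energy} gives $F_{i-1}(n)\ge F_i(n)+(1-\gamma_i/\gamma_{i-1})D_i(n)$. Equivalently,
\[
\gamma_{i-1}F_{i-1}(n)\ge\gamma_iF_i(n)+(\gamma_{i-1}-\gamma_i)\big(n-Z_i(n)\big).
\]
Sum over $i>j$, discard $\gamma_LF_L(n)\ge0$, and substitute into $D_j(n)=n-Z_j(n)-F_j(n)$. This gives
\begin{equation}
\gamma_jD_j(n)\le\gamma_Ln-\gamma_jZ_j(n)+\sum_{i>j}(q_i-1)\gamma_iZ_i(n). \label{eq:balance}
\end{equation}
Put $\zeta_i=\gamma_iZ_i(n_i)/k\in[0,\alpha]$. For $i>j$ we have $n_j\le n_i$, and hence $Z_i(n_j)\le Z_i(n_i)$. Also $\gamma_j\ge Q$. Combining \eqref{eq:deadline} with \eqref{eq:balance} at $n=n_j$ yields
\begin{equation}
1+\zeta_j\le\frac{\alpha}{q_{j+1}\cdots q_L}+\sum_{i>j}(q_i-1)\zeta_i+\frac{2\alpha}{Q}+o(1). \label{eq:zeta}
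\end{equation}

\emph{Extracting the levels.} Let $u_i^{Q}\in[0,\alpha]$ be the supremum of $\limsup_{k\to\infty}\zeta_i$ over $q_2,\dots,q_i\in[1,Q]$. In \eqref{eq:zeta}, take the upper limit in $k$, and bound that of each $\zeta_i$ with $i>j$ by $u_i^Q$. The right side then no longer involves $q_2,\dots,q_j$, while the left side does not involve $q_{j+1},\dots,q_L$. Therefore
\[
1+u_j^Q\le\frac{\alpha}{q_{j+1}\cdots q_L}+\sum_{i>j}(q_i-1)u_i^Q+\frac{2\alpha}{Q}
\]
for all $j$ and all $q_{j+1},\dots,q_L\in[1,Q]$. Any limit point of $u^Q$ as $Q\to\infty$ satisfies \eqref{eq:adm}. Hence $\alpha$ is admissible.\hfill$\IEEEQEDclosed$

\section*{Appendix C: Proof of the Expansion in Theorem~\ref{thm:long}}

When $\alpha<e$, the levels $u_j$ are forced to increase at a minimum speed, and they must stay below $\alpha$. We count how many levels fit. For positive $v_0,\dots,v_m$, define
\[
V(v_0,\dots,v_m)=\ln v_0+\max_{w_i\ge0,\ \sum w_i=1}\ \sum_{i=0}^m\ln(1+w_i/v_i).
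\]
For $u_j>0$, the logarithm of the innermost maximum in \eqref{eq:alpha} is $V(u_j,\dots,u_L)$. The function $V$ is nonincreasing in $v_1,\dots,v_m$, and appending entries cannot decrease it. Entries that stay above the water level do not affect it.

\emph{Equally spaced levels.} Put $\beta=2\sqrt2/3$. As $s\to0$, uniformly in $u\in[1/9,2]$ and $m\ge2/s$,
\begin{equation}
V(u,u+s^2,\dots,u+ms^2)=\ln u+\frac1u-\frac{\beta s}{u^2}+O(s^2). \label{eq:ap}
\end{equation}
To see this, let the water level be $u+d$, so that $w_i=(d-is^2)^+$. The equation $\sum w_i=1$ gives $d=\sqrt2\,s+O(s^2)$. Then $\sum w_i^2=d^3/(3s^2)+O(s^2)=2d/3+O(s^2)$. Hence
\[
\sum_i-\ln\Big(1-\frac{w_i}{u+d}\Big)=\frac1{u+d}+\frac{\sum w_i^2}{2(u+d)^2}+O(s^2)=\frac1u-\frac{2d}{3u^2}+O(s^2),
\]
which proves \eqref{eq:ap}.

\emph{The critical spacing.} Let $\alpha=e^{1-\eta}$ with $\eta\downarrow0$. On $[1/9,2]$, define
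\[
\Lambda(u)=\ln u+\frac1u-\ln\alpha,\qquad \sigma(u)=\min\{u^2\Lambda(u)/\beta,\ \sqrt\eta\}.
\]
The function $\Lambda$ lies between two constant multiples of $\eta+(u-1)^2$, and $\Lambda(u)=\eta+(u-1)^2/2+O(|u-1|^3)$. In particular, $\min\sigma$ is of order $\eta$.

Wherever the first term attains the minimum defining $\sigma$, we have $|u-1|=O(\eta^{1/4})$. Its derivative $(2u\Lambda(u)+u-1)/\beta$ is then $O(\eta^{1/4})$. So $\sigma$ has Lipschitz constant $o(1)$, and uniformly in $u$,
\begin{equation}
\sigma(v)=(1+o(1))\sigma(u)\qquad\text{whenever }|v-u|=O(\sigma(u)). \label{eq:slow}
\end{equation}
Furthermore,
\begin{equation}
J:=\int_{1/9}^{2}\frac{du}{\sigma(u)^2}\sim\beta^2\int_{-\infty}^{\infty}\frac{dx}{(\eta+x^2/2)^2}=K\eta^{-3/2},\qquad K=\frac{4\sqrt2\,\pi}{9}. \label{eq:J}
\end{equation}
Here the range $|u-1|>\eta^{1/3}$ contributes only $O(1/\eta)$. On the remaining range, $\sigma=u^2\Lambda/\beta$ for small $\eta$.

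Let $L^*(\eta)=\sup\{L:\alpha_L\le e^{1-\eta}\}$. We show that $L^*(\eta)\sim J$.

\emph{Lower bound.} Fix $\theta>1$. Set $u_1=1-\eta^{1/3}$ and $u_{j+1}=u_j+\theta^3\sigma(u_j)^2$. Let $u_L$ be the last term not exceeding $1+\eta^{1/3}$. By \eqref{eq:slow} and \eqref{eq:J}, $L\sim J/\theta^3$.

Fix $j$ and put $s=\theta\sigma(u_j)$. For small $\eta$, \eqref{eq:slow} gives $u_{j+i}\ge u_j+\min\{is^2,2s\}$. The water depth $d$ in \eqref{eq:ap} is less than $2s$. Therefore, uniformly in $j$,
\[
V(u_j,\dots,u_L)\le\ln\alpha-(\theta-1)\Lambda(u_j)+O(\Lambda(u_j)^2)\le\ln\alpha .
\]
Hence $\alpha_L\le\alpha$, and $L^*(\eta)\ge(1-o(1))J/\theta^3$.

\emph{Upper bound.} Fix $\theta\in(0,1)$. Suppose that $\alpha_L\le\alpha$, and let $u$ attain \eqref{eq:alpha}. Then $u_L\le\alpha-1<2$. The choice $j=1$, $w_1=w_2=1/2$ gives $1+1/(2u_2)\le2e$, so $u_2>1/9$. Put $m=\lceil2/(\theta\min\sigma)\rceil=O(1/\eta)$.

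Take $2\le j\le L-m$ and $s=\theta\sigma(u_j)$. Consider the equally spaced levels that start at $u_j$ and take $\lceil2/s\rceil\le m$ steps of size $s^2$. By \eqref{eq:ap}, for small $\eta$ their value of $V$ is at least
\[
\ln\alpha+(1-\theta)\beta\sigma(u_j)/u_j^2-O(\sigma(u_j)^2)>\ln\alpha .
\]
But $V(u_j,\dots,u_L)\le\ln\alpha$. By monotonicity of $V$, there is an $i$ with $1\le i\le\lceil2/s\rceil$ and $u_{j+i}>u_j+is^2$. Since $is^2=O(\sigma(u_j))$, \eqref{eq:slow} gives
\[
\int_{u_j}^{u_{j+i}}\frac{du}{\sigma(u)^2}\ge(1-o(1))\,\theta^2 i .
\]
Start at $j=2$, and repeat the step $j\mapsto j+i$ until the index exceeds $L-m$. Adding the resulting inequalities gives $(1-o(1))\theta^2(L-m-2)\le J$. Since $m=o(J)$, we obtain $L^*(\eta)\le(1+o(1))J/\theta^2$.

Letting $\theta\to1$ in both bounds yields $L^*(\eta)\sim K\eta^{-3/2}$. Since $\alpha_L$ is nondecreasing, this inverts to $1-\ln\alpha_L\sim(K/L)^{2/3}$. The theorem follows from $\rho_L=1/\alpha_L$ and $K^2=32\pi^2/81$.\hfill$\IEEEQEDclosed$

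\end{document}
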